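# Fully tolerant Gaussianity testing with optimal sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure Gaussian states can be tested with a number of copies independent of the number of modes. The known tolerant versions of this result require a pure input and either a very small acceptance threshold or widely separated thresholds. We remove these restrictions. For all $0\le a<b\le1$, a pure or mixed input at distance at most $a$ from the pure Gaussian states can be distinguished from one at distance at least $b$, with error $\delta$, using
$$O\!\left(\frac{1+(1-a^2)\log(1/\delta)}{(b-a)^2}\right)$$
copies. The bound holds for fermions and bosons, with any number of modes and no energy assumption. We prove a matching lower bound for every pair with $b<1$ and $b-a\le1/2$. The proof combines a recursion for the acceptance probabilities of the higher-copy symmetry tests with a chaining argument for coherent states. It also applies to multipartite product states, where it improves the known copy bound from exponential to quadratic in the inverse gap.

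## I. Introduction

Gaussian states describe free fermions and much of quantum optics, and they are the standard variational approximation to interacting systems. The states met in these settings are seldom exactly Gaussian or exactly pure. The useful question about them is quantitative: how good is the best Gaussian approximation?

Tolerant testing is the decision version of this question. For a family $\mathcal T$ of pure states and a density operator $\rho$, set
$$F_{\mathcal T}(\rho)=\sup_{g\in\mathcal T}\langle g|\rho|g\rangle,\qquad d_{\mathcal T}(\rho)=\sqrt{1-F_{\mathcal T}(\rho)}.$$
Thus $d_{\mathcal T}$ is the purified distance to $\mathcal T$, and it equals the trace distance when $\rho$ is pure. An *$(a,b,\delta)$ test* accepts every near input, $d_{\mathcal T}(\rho)\le a$, and rejects every far input, $d_{\mathcal T}(\rho)\ge b$, each with probability at least $1-\delta$.

Yaghubi Rad et al. [1] recently proved mode-independent bounds for five families:

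- fermionic Gaussian states $\mathcal G_{\rm F}$ and Slater determinants $\mathcal S$;
- bosonic Gaussian states $\mathcal G$, centered bosonic Gaussian states $\mathcal G_0$, and coherent states $\mathcal C$.

Their tolerant test uses $O((b-a)^{-2}\log(1/\delta))$ copies of a pure input, provided that $b>(1+\eta)a$ and $a\le c\eta$ for some $\eta\le1$ and a small constant $c$. These conditions confine near inputs to a small neighborhood of the family and force a gap of order at least $a^2$. Neither this result nor the concurrent ones [2–4] separates, for example, Gaussian fidelity $0.5$ from $0.4$. General thresholds and mixed inputs are posed as open problems in [1]. We therefore ask:

> *How many copies does Gaussianity testing require when the thresholds and the input state are arbitrary?*

We determine the answer up to universal constants.

## II. Main results and techniques

Let $n$ be the number of modes. We also consider the family $\mathcal P$ of pure product states of $n$ qudits of arbitrary finite dimensions. All implied constants are universal.

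**Theorem 1 (Fully tolerant testing).** *Let $\mathcal T\in\{\mathcal G_{\rm F},\mathcal S,\mathcal G,\mathcal G_0,\mathcal C,\mathcal P\}$. For all $0\le a<b\le1$ and $0<\delta\le1/4$, there is an $(a,b,\delta)$ test, valid for all pure and mixed inputs, that uses*
$$O\!\left(\frac{1+(1-a^2)\log(1/\delta)}{(b-a)^2}\right)\tag{1}$$
*copies. Consequently, $d_{\mathcal T}(\rho)$ and $F_{\mathcal T}(\rho)$ can be estimated to additive error $\varepsilon$, with failure probability $\delta$, from $O(\varepsilon^{-2}\log(1/\delta))$ copies.*

The copy bound of [1] therefore holds without its hypotheses on the thresholds or on purity. At low fidelity, the dependence on $\delta$ is also smaller. Both terms of (1) are necessary.

**Theorem 2 (Copy lower bound).** *Let $\mathcal T$ be one of the five Gaussian families. Suppose that $0\le a<b<1$, $b-a\le1/2$, $0<\delta\le1/4$, and $n\ge2+1/(1-b^2)$. Every $(a,b,\delta)$ test uses*
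$$\Omega\!\left(\frac{1+(1-a^2)\log(1/\delta)}{(b-a)^2}\right)$$
*copies. The term containing $\log(1/\delta)$ remains necessary under a purity promise whenever a pure far input exists.*

### A. Higher-copy tests

Each family has a $k$-copy projector $P_k$ that checks invariance under a group acting on the copy labels [1, 5]. Write $p_k=\operatorname{Tr}(P_k\rho^{\otimes k})$.

**Theorem 3 (Global bound for higher-copy tests).** *For each of the six families, every input $\rho$, and every $k\ge2$,*
$$p_k\le\bigl(1-\omega_k\,d_{\mathcal T}(\rho)^2\bigr)\,p_{k-1},\tag{2}$$
*with $\omega_k$ as in the table. In all cases $\omega_k\ge1-3/k$.*

| Family | Copy group $K_k$ | Overlap constant $\theta_k$ | $\omega_k=\prod_{j\ge k}(1-\theta_j)$ |
|---|---|---|---|
| $\mathcal G_{\rm F},\ \mathcal G_0$ | $SO(k)$ | $\frac{3}{k(k+2)}$ | $\frac{k-1}{k+2}$ |
| $\mathcal S$ | $SU(k)$ | $\frac{2}{k(k+1)}$ | $\frac{k-1}{k+1}$ |
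| $\mathcal G$ | stabilizer of $(1,\dots,1)$ in $SO(k)$ | $\frac{3k+2}{k^3}$ | $\frac{(k-1)(k-2)}{k^2}$ |
| $\mathcal C$ | stabilizer of $(1,\dots,1)$ in $U(k)$ | $\frac1{k^2}$ | $\frac{k-1}{k}$ |
| $\mathcal P$ | $(S_k)^n$ | $\frac1{k^2}$ | $\frac{k-1}{k}$ |

At $k=2$, the fermionic Bell-sampling test rejects with probability at least $d_{\mathcal G_{\rm F}}^2/4$. The best such constant was located in $[1/8,1/4]$ in [1], so it equals $1/4$.

### B. From acceptance bounds to tolerance

We outline the argument here and give the proofs in the appendices. Iterating (2) shows that, for fixed $F_{\mathcal T}>0$, the probability $p_k$ exceeds $F_{\mathcal T}^k$ by at most a polynomial factor. The degree of this polynomial is $O(1/F_{\mathcal T})$, whatever the number of modes. It serves as an effective dimension for the set of targets that overlap well with the input.

Repeating the measurement $P_k$ would be exponentially expensive, because $p_k$ is exponentially small. Instead, we bound the fidelity between every mixture of near inputs and every mixture of far inputs. The minimax theorem then supplies a single test.

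After purification and randomization of the number of copies, the inputs become coherent states of an auxiliary Fock space. A near input has a large quadrature in the direction of some target. We control this unknown direction at a sequence of resolutions. The cost of a resolution grows linearly with its index, while a convexity inequality gives it a geometrically decreasing weight. The total cost is therefore bounded independently of the gap, and no factor $\log(1/(b-a))$ appears.

## III. Discussion and conclusion

### A. Related work

**Gaussianity testing.** Mode-independent testing was established in [1–4]. Iyer et al. [2] give an efficient tolerant test for pure inputs with $O((b-\beta a)^{-2}\log(1/\delta))$ copies when $b>\beta a$, where $\beta$ is a constant depending on the family. We take the projectors $P_k$ and their exactness from [1]. The second-moment calculation for overlapping tests appears for few copies in [1–3], where it feeds a gradient flow. Here we apply it for every $k$ and telescope.

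**Kac's walk.** Briët et al. [3] identify the three-copy overlap operator with the transition operator of Kac's walk. Our induction on $k$ is modeled on the induction of Carlen, Carvalho, and Loss for the spectral gap of that walk [6]. The $SO(k)$ constants in the table, and their telescoping product, already occur there.

**Product states.** Bao, Helsen, and Nguyen [5] analyze the higher-copy version of the Harrow–Montanaro test [7]. They obtain a fully tolerant product test with $2^{\widetilde O(\Delta^{-5})}\log(1/\delta)$ copies for fidelity gap $\Delta$, together with a bound on its running time. Theorem 1 reduces the copy count to $O(\Delta^{-2}\log(1/\delta))$.

**Other tools.** Summing costs over resolutions is the idea of classical chaining [8]. We also use the weak quantum de Finetti theorem [9] and the random purification channel [10, 11]. The lower bound combines the two-state argument of [1, 2] with the standard $\chi^2$ method.

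### B. Conclusion and open questions

Estimating the distance to the pure Gaussian states costs the same order of copies as testing membership. Our result concerns sample complexity only. The measurement is obtained by minimax, acts jointly on all copies, and comes with no efficient circuit. It remains open how much quantum memory and time are needed to attain (1). It is also open whether the first term of (1) is necessary for pure inputs of very small fidelity.

---

# Appendices

## A. Reader's guide

Appendix B states the results that we import. Appendix C contains the general argument:

1. Section C.1 derives Theorem 3 from a spectral estimate, Eq. (5).
2. Section C.2 proves the chaining bound, independently of Gaussianity.
3. Section C.3 combines the two to prove Theorem 1.
4. Section C.4 proves Theorem 2.

Appendices D–F verify Eq. (5) for fermions, bosons, and product states.

## B. Preliminaries

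### B.1 Copy symmetries

Let $\mathcal H$ be the one-copy space. Target families include global phases. The group $K_k$ acts on $\mathcal H^{\otimes k}$ by passively mixing the $k$ copies of every mode, with the usual parity strings for fermions. For $\mathcal P$, each factor $S_k$ permutes the copies of one site. Let $P_k$ project onto the invariant vectors, with $P_0=1$ and $P_1=I$.

The following properties are established for the Gaussian families in [1, Apps. D–F]. They are elementary for $\mathcal P$.

- **Consistency.** $P_k$ commutes with permutations of the copies, and $P_{k+1}\le P_k\otimes I$.
- **Completeness.** $P_kg^{\otimes k}=g^{\otimes k}$ for all $g\in\mathcal T$.
- **Exactness.** A unit vector $\psi$ with $P_3\psi^{\otimes3}=\psi^{\otimes3}$ belongs to $\mathcal T$.

On purified copies $\mathcal H\otimes\mathcal K$, the projector $P_k$ acts trivially on the environments $\mathcal K$.

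**Lemma B.1 (Exactness with an environment).** *If $x\in\mathcal H\otimes\mathcal K$ and $P_3x^{\otimes3}=x^{\otimes3}$, then $x=g\otimes e$ with $g\in\mathcal T$ and $e\in\mathcal K$.*

*Proof.* The case $x=0$ is trivial. Otherwise, every tensor product of three Schmidt vectors of $x$ in $\mathcal H$ is fixed by $P_3$. By exactness, each Schmidt vector is a target. In particular, it has definite parity in the fermionic cases.

Suppose that there are two Schmidt vectors $g\perp g'$. The cyclic shift of copies lies in $K_3$ and maps $g\otimes g\otimes g'$ to the orthogonal vector $\pm g'\otimes g\otimes g$. This contradicts invariance. ∎

### B.2 Two results on many copies

**Weak de Finetti theorem [9].** Consider states $\gamma_k$ on the symmetric $k$-fold powers of a separable Hilbert space. There are a subsequence and a probability measure $\mu$ on the unit ball such that, for every $q$, the $q$-copy marginals $\gamma_k^{(q)}$ converge weak-$*$ along the subsequence to $\int|x\rangle\langle x|^{\otimes q}\,d\mu(x)$.

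**Random purification [10, 11].** For each finite dimension and each $M$, there is a channel that maps every $\rho^{\otimes M}$ to $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes M}$, where $\psi$ is a Haar-random purification of $\rho$.

### B.3 Spherical harmonics

Let $m\ge3$. The irreducible representations of $SO(m)$ with a nonzero $SO(m-1)$-fixed vector are the spaces of spherical harmonics of degree $\ell\ge0$. In each of them, the stabilizer of a unit vector $v\in\mathbb R^m$ fixes exactly a line. Unit vectors $z_v$ on these lines can be chosen so that [12]
$$\langle z_v|z_{v'}\rangle=\mathbb E\bigl(t+i\sqrt{1-t^2}\,Y\bigr)^\ell,\qquad t=v\cdot v'.\tag{3}$$
Here $Y$ is one coordinate of a uniform unit vector in $\mathbb R^{m-1}$. Thus $\mathbb EY^2=1/(m-1)$ and $\mathbb EY^4=3/(m^2-1)$.

### B.4 Bargmann space

We identify the bosonic Fock space over $\mathbb C^m$ with the entire functions satisfying $\|f\|^2=\mathbb E|f(z)|^2<\infty$, where $z$ is a standard complex Gaussian vector [14]. Write $\xi\cdot z=\sum_l\xi_lz_l$. The function $e^{\xi\cdot z}$ corresponds to $\bigoplus_k\xi^{\otimes k}/\sqrt{k!}$, and its normalization is the coherent state $c_\xi$. The displacement
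$$(U_\xi f)(z)=e^{-\xi\cdot z-\|\xi\|^2/2}f(z+\bar\xi)\tag{4}$$
is unitary, and $(U_\xi f)(0)=\langle c_\xi|f\rangle$.

For a unit vector $g$, let $\hat a_g^\dagger$ be multiplication by $g\cdot z$, and put $Q_g=(\hat a_g+\hat a_g^\dagger)/2$. In the state $c_\xi$, this quadrature is normally distributed with mean $\operatorname{Re}\langle g|\xi\rangle$ and variance $1/4$. Let $\mathcal A_\tau(g)$ be the spectral subspace on which $Q_g\ge\tau$.

**Lemma B.2.** *If $f\in\mathcal A_\tau(g)$ and $\beta\ge0$, then $e^{-\beta g\cdot z}f\in\mathcal A_{\tau-\beta/2}(g)$ and*
$$\|e^{-\beta g\cdot z}f\|^2\le e^{\beta^2/2-2\beta\tau}\|f\|^2.$$

*Proof.* Choose unitary coordinates $(\zeta,z')$ with $\zeta=g\cdot z$. The unitary Bargmann transform in $\zeta$ gives
$$f(\zeta,z')=(2/\pi)^{1/4}\int e^{-\zeta^2/2+2x\zeta-x^2}\varphi(x,z')\,dx,$$
where $Q_g$ acts on $\varphi$ as multiplication by $x$. Completing the square shows that $e^{-\beta\zeta}f$ corresponds to $\varphi'$ with
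$$\varphi'(x-\beta/2,z')=e^{\beta^2/4-\beta x}\varphi(x,z').$$
Both claims follow because $\varphi$ is supported on $x\ge\tau$. ∎

## C. General proof strategy

### C.1 Overlapping higher-copy tests

On $k+1$ copies, let $P_{\hat i}$ apply $P_k$ to all copies except the $i$th. The spectral estimate that we need is, for $k\ge2$,
$$T_k:=\frac1{k+1}\sum_{i=1}^{k+1}P_{\hat i}\ \le\ P_{k+1}+\frac{1+k\theta_k}{k+1}\,(I-P_{k+1}).\tag{5}$$
Appendices D–F deduce it from the next lemma. Every family in the table has $k^{-2}\le\theta_k\le1$.

**Lemma C.1.** *Let $J_1,\dots,J_{k+1}$ be isometries with $J_i^\dagger J_j=cI$ for $i\ne j$, where $c$ is real. If $\theta\ge\max\{c,k^{-2}\}$, then $\|\sum_iJ_iJ_i^\dagger\|\le1+k\theta$.*

*Proof.* The nonzero eigenvalues are those of the Gram matrix, whose eigenvalues are $1+kc$ and $1-c$. Nonnegativity of the first gives $-c\le1/k\le k\theta$. ∎

*Proof of Theorem 3, given (5).* Fix a purification $\psi$ of $\rho$ and put $v_k=P_k\psi^{\otimes k}$. This vector is symmetric, and $\|v_k\|^2=p_k$. Set $r_k=p_k/p_{k-1}$, with $r_k=0$ if $p_{k-1}=0$.

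*Step 1: a recursion.* Let $w=(I\otimes\langle\psi|)v_k$. For $i\ne j$, contracting copies $i$ and $j$ gives
$$\langle\psi^{\otimes(k+1)}|P_{\hat i}P_{\hat j}|\psi^{\otimes(k+1)}\rangle=\|w\|^2.$$
Consistency gives $\langle v_{k-1}|w\rangle=p_k$. By Cauchy–Schwarz, $\|w\|^2\ge r_kp_k$.

The operator $T_k$ is positive and equals the identity on the range of $P_{k+1}$. With $\beta=(1+k\theta_k)/(k+1)$, Eq. (5) therefore implies $T_k^2\le\beta T_k+(1-\beta)P_{k+1}$. Taking expectations in $\psi^{\otimes(k+1)}$ yields
$$p_k+k\|w\|^2\le(1+k\theta_k)p_k+k(1-\theta_k)p_{k+1}.$$
Hence
$$1-r_k\ge(1-\theta_k)(1-r_{k+1}).\tag{6}$$
This also holds trivially when $p_k=0$.

*Step 2: the limit.* We claim that $\liminf_k r_k\le F_{\mathcal T}(\rho)$. This is clear if some $p_k$ vanishes. Otherwise let $\gamma_k=|v_k\rangle\langle v_k|/p_k$. Step 1 gives
$$r_k\le\|w\|^2/p_k=\langle\psi|\gamma_k^{(1)}|\psi\rangle.$$

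Apply the weak de Finetti theorem to $\gamma_k$. Each $\gamma_k^{(3)}$ is supported in the range of $P_3$, and so is the weak-$*$ limit. By Lemma B.1, $\mu$-almost every $x$ has the form $g\otimes e$ with $g\in\mathcal T$ and $\|e\|\le1$. Such a vector satisfies $|\langle\psi|x\rangle|^2\le\langle g|\rho|g\rangle\le F_{\mathcal T}(\rho)$. Convergence of $\gamma_k^{(1)}$ along the subsequence proves the claim.

Iterating (6) now gives $1-r_k\ge(1-F_{\mathcal T})\prod_{j\ge k}(1-\theta_j)$. The products in the table telescope, because the four expressions for $1-\theta_j$ are
$$\frac{(j-1)(j+3)}{j(j+2)},\qquad\frac{(j-1)(j+2)}{j(j+1)},\qquad\frac{(j-2)(j+1)^2}{j^3},\qquad\frac{(j-1)(j+1)}{j^2}.\qquad∎$$

### C.2 Chaining for coherent states

For real $D\ge1$, write $\binom{k+D-1}{k}=\prod_{l=1}^k\bigl(1+\frac{D-1}{l}\bigr)$.

**Theorem C.2 (Separation of mixtures).** *Let $\psi_i,\phi_j,g_j$ be finitely many unit vectors in $\mathbb C^m$. Let $0<s_0<s_1\le2s_0$ and $D\ge1$. Assume that $\operatorname{Re}\langle g_j|\phi_j\rangle\ge s_1$ for every $j$. Assume also that, for every $i$ and $k\ge0$, some $v_{i,k}\in(\mathbb C^m)^{\otimes k}$ satisfies*
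$$\langle v_{i,k}|g_j^{\otimes k}\rangle=\langle\psi_i|g_j\rangle^k\ \text{ for all }j,\qquad\|v_{i,k}\|^2\le s_0^{2k}\binom{k+D-1}{k}.\tag{7}$$
*If $N\ge169D/(s_1-s_0)^2$, then every mixture $\sigma_0$ of the states $c_{\sqrt N\psi_i}$ and every mixture $\sigma_1$ of the states $c_{\sqrt N\phi_j}$ satisfy*
$$\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1\le2e^{-D}.$$

We first introduce the quantity to be controlled. Put $R=s_0\sqrt N$ and $U_i=U_{\sqrt N\psi_i}$. Fix a matrix $W=(W_{ij})$ of operator norm at most one. For a tuple $f=(f_j)$ of Fock vectors, and parameters $0<\alpha\le1$, $u\ge0$, $h>0$, define entire functions on $\mathbb C^m\times\mathbb C^m$ by
$$\Xi_i^{\alpha,u,h}[f](z,w)=\sum_jW_{ij}\,(U_if_j)(\sqrt\alpha\,z)\,\exp\!\bigl(g_j\cdot(\sqrt h\,w-u\sqrt\alpha\,z)\bigr).$$
The parameter $h$ sets the resolution at which the variable $w$ records $g_j$. Set
$$\mathcal E_t(\alpha,u,h)=\sup\Bigl\{\sum_i\|\Xi_i^{\alpha,u,h}[f]\|^2:\ f_j\in\mathcal A_{R+t}(g_j),\ \sum_j\|f_j\|^2\le1\Bigr\},$$
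$$\Phi(\alpha,u,h)=\sup_{t\in\mathbb R}\Bigl[\log\mathcal E_t(\alpha,u,h)-h-\frac{u^2}2+2ut\Bigr].$$
Infinite values are allowed in these definitions. Finally, let
$$S(\ell)=D+D\log(1+\ell/D).$$

**Lemma C.3.** *Under the hypotheses of Theorem C.2, the following inequalities hold.*

(a) $\Phi(\alpha,0,h)\le0$.

(b) *For every $\ell>0$,* $\ \Phi(\alpha,u+\ell/R,h)\le\Phi(\alpha,u,h+\ell)+S(\ell)$.

(c) *With $\lambda=(1+\alpha u^2/(4h))^{-1/2}$,*
$$\Phi(\lambda\alpha,u/2,h/\lambda)\le\tfrac12\Phi(\alpha,u,h)+\frac{(1-\alpha)u^2}{8}+\frac{u^4}{128h}.$$

*Proof of (a).* The substitution $z\mapsto\sqrt\alpha z$ is a contraction on Fock space, and $U_i$ is unitary. Since $\|W\|\le1$,
$$\sum_i\|\Xi_i^{\alpha,0,h}[f]\|^2\le\sum_i\Bigl\|\sum_jW_{ij}\,f_j\otimes e^{\sqrt h\,g_j\cdot w}\Bigr\|^2\le e^h\sum_j\|f_j\|^2.$$

*Proof of (b).* Put $\beta=\ell/R$. Pairing with $\bigoplus_k(\sqrt\ell/s_0)^kv_{i,k}/\sqrt{k!}$ defines a linear functional $\Lambda_i$ on Fock space. By (7),
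$$\Lambda_i\bigl(e^{\sqrt\ell\,g_j\cdot w'}\bigr)=e^{\beta\sqrt N\langle\psi_i|g_j\rangle},\qquad\|\Lambda_i\|^2\le\sum_k\frac{\ell^k}{k!}\binom{k+D-1}{k}\le e^{\ell+S(\ell)}.$$
The last inequality uses $\binom{k+D-1}{k}x^k\le(1-x)^{-D}$ at $x=\ell/(\ell+D)$.

Take $f$ as in the definition of $\mathcal E_t$ and put $f_j'=e^{-\beta g_j\cdot z}f_j$. Lemma B.2 gives
$$f'_j\in\mathcal A_{R+t-\beta/2}(g_j),\qquad\sum_j\|f'_j\|^2\le e^{\beta^2/2-2\ell-2\beta t}.$$
By (4), $(U_if_j)(z)=e^{\beta\sqrt N\langle\psi_i|g_j\rangle}e^{\beta g_j\cdot z}(U_if'_j)(z)$. Therefore $\Xi_i^{\alpha,u+\beta,h}[f]$ is obtained by applying $\Lambda_i$, in the variable $w'$, to
$$\sum_jW_{ij}(U_if_j')(\sqrt\alpha z)\exp\!\bigl(g_j\cdot(\sqrt h\,w+\sqrt\ell\,w'-u\sqrt\alpha\,z)\bigr).$$
This function has the same norm as $\Xi_i^{\alpha,u,h+\ell}[f']$, because $\sqrt h\,w+\sqrt\ell\,w'$ and $\sqrt{h+\ell}\,w$ have the same distribution. Consequently,
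$$\begin{aligned}\log\mathcal E_t(\alpha,u+\beta,h)&\le S(\ell)-\ell+\tfrac{\beta^2}2-2\beta t+\log\mathcal E_{t-\beta/2}(\alpha,u,h+\ell)\\&\le S(\ell)+\Phi(\alpha,u,h+\ell)+h+\tfrac{(u+\beta)^2}2-2(u+\beta)t.\end{aligned}$$
Rearranging and taking the supremum over $t$ proves (b).

*Proof of (c).* Put $c=u\sqrt\alpha/(2\sqrt h)$, so that $1/\lambda=\sqrt{1+c^2}$. Let $Z_i=\Xi_i^{\lambda\alpha,u/2,h/\lambda}[f]$. Direct substitution gives
$$Z_i\bigl(z/\sqrt\lambda,\ \sqrt\lambda(w+cz)\bigr)=\Xi_i^{\alpha,0,h}[f](z,w),\qquad Z_i\bigl(z/\sqrt\lambda,\ \sqrt\lambda(w-cz)\bigr)=\Xi_i^{\alpha,u,h}[f](z,w).$$
For standard Gaussian $(z,w)$, the arguments of $Z_i$ have covariance
$$\begin{pmatrix}1/\lambda&\pm c\\ \pm c&1/\lambda\end{pmatrix}\otimes I_m.$$
In normalized sum and difference coordinates, these two matrices are $\operatorname{diag}(\kappa,\kappa^{-1})\otimes I_m$ and $\operatorname{diag}(\kappa^{-1},\kappa)\otimes I_m$, where $\kappa=1/\lambda+c$.

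Let $Z_{i,p,q}$ be the part of $Z_i$ of degree $p$ in the sum coordinates and degree $q$ in the difference coordinates. These parts are orthogonal for both Gaussian measures and for the standard one. Cauchy–Schwarz gives
$$\Bigl(\sum_{i,p,q}\|Z_{i,p,q}\|^2\Bigr)^2\le\Bigl(\sum_{i,p,q}\kappa^{p-q}\|Z_{i,p,q}\|^2\Bigr)\Bigl(\sum_{i,p,q}\kappa^{q-p}\|Z_{i,p,q}\|^2\Bigr).$$
Hence $\mathcal E_t(\lambda\alpha,u/2,h/\lambda)^2\le\mathcal E_t(\alpha,0,h)\,\mathcal E_t(\alpha,u,h)$. Using (a) and the definition of $\Phi$, we obtain
$$\Phi(\lambda\alpha,u/2,h/\lambda)\le\tfrac12\Phi(\alpha,u,h)+\frac{u^2}8-h\bigl(\sqrt{1+c^2}-1\bigr).$$
The inequality $\sqrt{1+c^2}-1\ge c^2/2-c^4/8$ finishes the proof. ∎

**Lemma C.4 (Summing over resolutions).** *There are $\alpha_0\in(0,1]$ and $u_0\in[\sqrt D,2\sqrt D]$ with $\Phi(\alpha_0,u_0,D)\le18D$.*

*Proof.* Since $s_0\ge s_1-s_0$, we have $R\ge13\sqrt D$. Choose the integer $J\ge0$ with
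$$8^{J+1}\le R/\sqrt D<8^{J+2}.$$
Set $h_\nu=16^\nu D$, $\alpha_J=1$, and $u_J=2^J\sqrt D$. For $\nu=J,\dots,1$, define
$$\lambda_\nu=\Bigl(1+\frac{\alpha_\nu u_\nu^2}{4h_\nu}\Bigr)^{-1/2},\quad\ell_\nu=\frac{h_\nu}{\lambda_\nu}-h_{\nu-1},\quad\alpha_{\nu-1}=\lambda_\nu\alpha_\nu,\quad u_{\nu-1}=\frac{u_\nu}2+\frac{\ell_\nu}R.$$

We check by downward induction that $x_\nu=u_\nu/(2^\nu\sqrt D)$ stays in $[1,2]$. If $x_\nu\le2$, then $\alpha_\nu u_\nu^2/(4h_\nu)\le4^{-\nu}$. It follows that
$$\lambda_\nu\ge1-\tfrac12\,4^{-\nu},\qquad0<\ell_\nu\le2h_\nu,\qquad0<x_{\nu-1}-x_\nu\le\frac{4\cdot8^\nu\sqrt D}{R}\le\tfrac12\,8^{\nu-J}.$$
Since $x_J=1$ and these increments sum to less than one, the induction closes. The same estimates give $1-\alpha_\nu\le\sum_{l>\nu}4^{-l}/2\le4^{-\nu}/6$.

Write $\Phi_\nu=\Phi(\alpha_\nu,u_\nu,h_\nu)$. Parts (a) and (b) of Lemma C.3 give
$$\Phi_J\le S(u_JR)\le S(64\cdot16^JD)\le(3J+6)D.$$
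Part (c), followed by part (b) with $\ell=\ell_\nu$, gives
$$\Phi_{\nu-1}\le\tfrac12\Phi_\nu+\frac D{12}+\frac D8+S(2\cdot16^\nu D)\le\tfrac12\Phi_\nu+3(\nu+1)D.$$
Downward induction yields $\Phi_\nu\le(6\nu+18)D$. Take $\nu=0$. ∎

*Proof of Theorem C.2.* Let $\pi_i$ and $\pi_j'$ be the weights of the two mixtures. The root fidelity is the trace norm of their weighted overlap matrix. By duality, some $W$ with $\|W\|\le1$ satisfies
$$\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1=\sum_{i,j}\sqrt{\pi_i\pi_j'}\,W_{ij}\langle c_{\sqrt N\psi_i}|c_{\sqrt N\phi_j}\rangle.\tag{8}$$
Put $t=12\sqrt D$. Write $\sqrt{\pi_j'}\,c_{\sqrt N\phi_j}=f_j+e_j$, where $f_j$ is the projection onto $\mathcal A_{R+t}(g_j)$.

The mean of $Q_{g_j}$ in $c_{\sqrt N\phi_j}$ is at least $s_1\sqrt N\ge R+13\sqrt D$. The Gaussian tail bound gives $\sum_j\|e_j\|^2\le e^{-2D}$. By Cauchy–Schwarz and $\|W\|\le1$, the vectors $e_j$ contribute at most $e^{-D}$ to (8) in absolute value.

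The vectors $f_j$ contribute $\sum_i\sqrt{\pi_i}\,\Xi_i^{\alpha_0,u_0,D}[f](0,0)$. Evaluation at the origin has norm one, so the squared modulus of this sum is at most $\mathcal E_t(\alpha_0,u_0,D)$. Lemma C.4 gives
$$\log\mathcal E_t(\alpha_0,u_0,D)\le18D+D+2D-24D=-3D.$$
Thus (8) is at most $e^{-D}+e^{-3D/2}\le2e^{-D}$. ∎

### C.3 Tolerant testing

*Proof of Theorem 1.* We may assume that a far input exists.

*Step 1: parameters.* Put
$$a'=\frac{3a+b}4,\qquad b'=\frac{a+b}2,\qquad F_1=1-a'^2,\qquad F_0=1-b'^2.$$
Then $F_0\ge(1-a^2)/2\ge F_1/2>0$ and $F_1-F_0\ge b'(b-a)/4$. We will group copies into blocks of size $L=\lfloor b'^{-2}\rfloor$, which satisfies $1/2\le Lb'^2\le1$. Define
$$s_0=F_0^{L/2},\qquad s_1=F_1^{L/2},\qquad A=\frac{3b'^2}{F_0},\qquad D=(1+A)^L+\log\frac4\delta,$$
$$N=\frac{169D}{(s_1-s_0)^2},\qquad M=L\lceil3N\rceil.$$

If $L=1$, then $b'^2>1/2$, and
$$s_1\le\sqrt2\,s_0,\qquad1+A\le\frac6{F_1},\qquad(s_1-s_0)^2\ge\frac{(F_1-F_0)^2}{4F_1}\ge\frac{(b-a)^2}{128F_1}.$$
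If $L\ge2$, then $b'^2\le1/2$. In this case $1-a^2\ge1/2$, $s_0\ge1/2$, and $(1+A)^L\le e^6$. Convexity of $x^{L/2}$ gives
$$(s_1-s_0)^2\ge\Bigl(\frac L4(F_1-F_0)\Bigr)^2\ge\frac{L(b-a)^2}{512}.$$
In both cases $s_1\le2s_0$, and $M$ obeys the bound (1).

*Step 2: the hypotheses of Theorem C.2.* Suppose that $F_{\mathcal T}(\rho)\le F_0$. Theorem 3 and $p_1=1$ give $p_l\le F_0(1+A/l)\,p_{l-1}$ for all $l\ge1$. Grouping the factors in blocks of $L$ yields
$$p_{kL}\le s_0^{2k}\prod_{l=1}^k\Bigl(1+\frac Al\Bigr)^L\le s_0^{2k}\prod_{l=1}^k\Bigl(1+\frac{(1+A)^L-1}l\Bigr)\le s_0^{2k}\binom{k+D-1}k.$$
The middle inequality is convexity of $x\mapsto(1+Ax)^L$ on $[0,1]$.

Let $\psi$ purify $\rho$. By completeness, the vectors $P_{kL}\psi^{\otimes kL}$ satisfy (7) for the block $\psi^{\otimes L}$ and all directions $(g\otimes e)^{\otimes L}$ with $g\in\mathcal T$ and $\|e\|=1$.

If instead $F_{\mathcal T}(\rho)>F_1$, then every purification $\phi$ has real overlap at least $\sqrt{F_1}$ with some such $g\otimes e$. The corresponding blocks have overlap at least $s_1$.

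Theorem C.2 therefore applies to any finite collection of these two kinds of purifications. Take $\mathbb C^m$ to be the span of the blocks and directions involved, and project each $v_{i,k}$ onto $(\mathbb C^m)^{\otimes k}$.

*Step 3: separation of mixtures.* Let $\Sigma_0$ and $\Sigma_1$ be finite mixtures of $M$-fold tensor powers of far and near inputs, respectively. We claim that
$$1-\tfrac12\|\Sigma_0-\Sigma_1\|_1\le\delta.\tag{9}$$
The function $F_{\mathcal T}$ is continuous in trace norm, and $a<a'<b'<b$. By approximation, it suffices to treat finite-rank inputs with $F_{\mathcal T}<F_0$ and $F_{\mathcal T}>F_1$, respectively. These are supported on a common finite-dimensional space.

Apply the random purification channel. Then draw $K$ from the Poisson distribution of mean $N$, keep $K$ blocks, and place them in the $K$-particle sector of the Fock space over one block. If $K>\lceil3N\rceil$, output the vacuum instead. This event has probability at most $e^{(e-1)N-3N}\le e^{-D}$.

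A Poisson mixture of tensor powers of a unit vector is a phase-averaged coherent state, and the phase can be absorbed into the purification. Each of the two outputs is therefore within trace distance $e^{-D}$ of a mixture of states $c_{\sqrt N\psi^{\otimes L}}$, with $\psi$ ranging over purifications of the corresponding inputs.

These mixtures are trace-norm limits of finite ones. By Step 2 and Theorem C.2, their root fidelity is at most $2e^{-D}$, so their trace distance is at least $1-2e^{-D}$. Data processing now bounds the left side of (9) by $4e^{-D}\le\delta$.

*Step 4: a single test.* The acceptance operators $0\le E\le I$ on $\mathcal H^{\otimes M}$ form a convex weak-$*$ compact set. The total error is affine and continuous in $E$ and in the pair $(\Sigma_0,\Sigma_1)$. Sion's minimax theorem [15] and Helstrom's formula give
$$\min_E\sup_{\Sigma_0,\Sigma_1}\bigl[\operatorname{Tr}E\Sigma_0+\operatorname{Tr}(I-E)\Sigma_1\bigr]=\sup_{\Sigma_0,\Sigma_1}\bigl[1-\tfrac12\|\Sigma_0-\Sigma_1\|_1\bigr]\le\delta.$$
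A minimizer is an $(a,b,\delta)$ test on $M$ copies.

*Step 5: estimation.* Start from the interval $[0,1]$ and run $I=\lceil\log_{3/2}(2/\varepsilon)\rceil$ rounds. In round $l=0,\dots,I-1$, test with the two trisection points as thresholds and error $\delta2^{l-I}$. Discard the upper third on acceptance and the lower third on rejection.

With probability at least $1-\delta$, the final interval contains $d_{\mathcal T}$. Its length is at most $\varepsilon/2$, so it determines both $d_{\mathcal T}$ and $F_{\mathcal T}$ to error $\varepsilon$. The number of copies is
$$O\Bigl(\sum_{l<I}(9/4)^l\bigl(\log(1/\delta)+I-l\bigr)\Bigr)=O\bigl(\varepsilon^{-2}\log(1/\delta)\bigr).\qquad∎$$

### C.4 Copy lower bounds

*Proof of Theorem 2.* Let $V$ be the space of states with one particle in the first $n-1$ modes and none in mode $n$. For $\mathcal G_0$, place one additional photon in mode $n$. Passive unitaries on the first $n-1$ modes preserve $\mathcal T$ and induce every unitary on $V$. Hence, for $\rho$ supported on $V$,
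$$F_{\mathcal T}(\rho)=c\,\|\rho\|_\infty,\qquad c=\sup_{g\in\mathcal T}\|\Pi_Vg\|^2.\tag{10}$$
For fermions, $c=1$. For $\mathcal C$ and $\mathcal G$, a coherent state of amplitude one gives $c\ge1/e$. For $\mathcal G_0$, the two-mode squeezed state with Bargmann function $2^{-1/2}e^{z_1z_n/\sqrt2}$ gives $c\ge1/4$. Thus $1/4\le c\le1$ in all cases. By the assumption on $n$, the maximally mixed state on $V$ is far.

*The confidence term.* By continuity, some input has distance exactly $b$. It can be chosen pure if a pure far input exists. Let $\psi$ purify it, with a trivial environment in the pure case.

For any $\eta>0$, some $g\otimes e$ with $g\in\mathcal T$ lies at angle at most $\arcsin b+\eta$ from $\psi$. Rotate $\psi$ towards this vector until the angle is $\arcsin a$. The result purifies a near input.

Put $\Theta=\arcsin b-\arcsin a$. An $M$-copy test distinguishes the two purifications, so Helstrom's bound and $\eta\to0$ give
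$$\cos^{2M}\Theta\le4\delta(1-\delta).$$
Convexity of $\arcsin$ and $b-a\le1/2$ imply $\Theta\le\pi/3$. Hence $-\log\cos^2\Theta\le2\Theta^2$. Moreover,
$$\Theta\le\int_a^b\frac{dx}{\sqrt{1-x}}\le\frac{2\sqrt2\,(b-a)}{\sqrt{1-a^2}}.$$
It follows that $M=\Omega\bigl((1-a^2)\log(1/\delta)/(b-a)^2\bigr)$. This proves the statement on pure inputs, and it proves the full bound when $1-a^2\ge1/16$.

*The constant term.* Suppose that $1-a^2<1/16$. Put
$$x=\frac{1-b^2}c,\qquad y=\frac{1-a^2}c,\qquad m=\lfloor1/x\rfloor,\qquad\tau=\frac{y-x}{1-1/m}.$$
Then $0<x<y\le1/4$, $4\le m\le n-2$, $mx\ge3/4$, and $\tau\le\min\{1/3,\,11(b-a)\}$.

Choose a rank-$m$ projector $\Pi$ in $V$ and a unit vector $e\in V$ orthogonal to its range. For unit $v$ in the range of $\Pi$, define
$$\rho_0=x\Pi+(1-mx)|e\rangle\langle e|,\qquad\rho_v=\rho_0+\tau\bigl(|v\rangle\langle v|-\Pi/m\bigr).$$
These are states, with largest eigenvalues $x$ and $y$, respectively. By (10), $\rho_0$ is far and every $\rho_v$ is near.

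Let $v,v'$ be independent and Haar distributed. Hölder's inequality gives $\|\sigma'-\sigma\|_1^2\le\operatorname{Tr}(\sigma'^2\sigma^{-1})-1$ for states on the support of $\sigma$. Therefore
$$\bigl\|\mathbb E\rho_v^{\otimes M}-\rho_0^{\otimes M}\bigr\|_1^2\le\mathbb E\Bigl[1+\frac{\tau^2}x\Bigl(|\langle v|v'\rangle|^2-\frac1m\Bigr)\Bigr]^M-1\le\mathbb E\,e^{M\tau^2|\langle v|v'\rangle|^2/x}-1.$$
Suppose that $M\tau^2\le1/4$. Since $\mathbb E|\langle v|v'\rangle|^{2k}\le k!/m^k$, the right side is at most $\sum_{k\ge1}3^{-k}=1/2$. A test with error at most $1/4$ requires the left side to be at least one. Hence $M>1/(4\tau^2)\ge1/(484(b-a)^2)$. Together with the confidence term, this proves the theorem. ∎

## D. Fermions

We verify (5) for $\mathcal G_{\rm F}$ and $\mathcal S$. By [1, App. E], the range of $P_k$ is the intersection of the two-copy accepted spaces over all pairs. For any pair, adjacent or not, that space is the fixed space of the corresponding subgroup $SO(2)$ or $SU(2)$. The pair subgroups that avoid copy $i$ generate the stabilizer of the coordinate vector $e_i$ in $K_{k+1}$. Thus $P_{\hat i}$ projects onto the vectors fixed by this stabilizer.

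It suffices to bound $T_k$ on each nontrivial irreducible representation of $K_{k+1}$. On those without stabilizer-fixed vectors, $T_k=0$.

**Gaussian states.** Apply (3) with $m=k+1$ and $t=0$. The overlaps between the fixed unit vectors are $0,-1/k,0$ in degrees $1,2,3$. In every degree $\ell\ge4$, their modulus is at most
$$\mathbb EY^4=\frac3{k(k+2)}.$$
Lemma C.1 gives (5).

**Slater determinants.** For $k\ge2$, the irreducible representations of $SU(k+1)$ with an $SU(k)$-fixed vector are the spaces of harmonic polynomials of bidegree $(p,q)$ on $\mathbb C^{k+1}$. The fixed space is the line spanned by the zonal harmonic. For $p=q$, the zonal harmonic about $e_i$ is the Jacobi polynomial $\mathsf P_p^{(k-1,0)}(2|z_i|^2-1)$ [13].

If $p\ne q$, a diagonal matrix $\operatorname{diag}(e^{i\varphi_1},\dots,e^{i\varphi_{k+1}})$ acts on the $j$th fixed line by $e^{i(p-q)\varphi_j}$. These characters are distinct on the diagonal subgroup of $SU(k+1)$, so the lines are orthogonal.

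If $p=q\ge1$, the reproducing property of zonal harmonics gives the normalized overlap
$$\frac{\mathsf P_p^{(k-1,0)}(-1)}{\mathsf P_p^{(k-1,0)}(1)}=(-1)^p\binom{p+k-1}p^{-1}\le\frac2{k(k+1)}.$$
Lemma C.1 gives (5) in both cases.

## E. Bosons

Copy mixing preserves total photon number, and each photon-number sector is finite-dimensional. Bounds that are uniform over the sectors therefore hold on the whole Fock space.

**Centered Gaussian states.** Here $P_{\hat i}$ averages the stabilizer of $e_i$ in $SO(k+1)$. The calculation for fermionic Gaussian states covers every irreducible representation of this group, so it also proves (5) for $\mathcal G_0$.

For the remaining two families, let $\mathbf1=(1,\dots,1)\in\mathbb R^{k+1}$, and let $v_i$ be the normalized projection of $e_i$ onto $\mathbf1^\perp$. Then $v_i\cdot v_j=-1/k$ for $i\ne j$.

**Coherent states.** The range of $P_{\hat i}$ is the Fock space over $\mathbb C^n\otimes\operatorname{span}\{\mathbf1,v_i\}$. The range of $P_{k+1}$ consists of the states with no photons in the directions $\mathbf1^\perp$.

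Consider the subspace with $\ell\ge1$ photons in those directions. There $P_{\hat i}=J_iJ_i^\dagger$, where the isometry $J_i$ assigns the copy direction $v_i$ to all $\ell$ photons. For $i\ne j$, we have $J_i^\dagger J_j=(-1/k)^\ell I$. Lemma C.1 applies with $\theta_k=k^{-2}$.

**Arbitrary Gaussian states.** For $k=2$ we have $\theta_2=1$, and (5) is trivial. For $k\ge3$, the group $K_{k+1}$ is $SO(k)$ acting on $\mathbf1^\perp$, and $P_{\hat i}$ averages the stabilizer of $v_i$.

Apply (3) with $m=k$ and $t=-1/k$. The overlaps in degrees $1,2,3$ are
$$-\frac1k,\qquad-\frac1k,\qquad\frac{3k+2}{k^3}.$$
In every degree $\ell\ge4$, their modulus is at most
$$\mathbb E\bigl(t^2+(1-t^2)Y^2\bigr)^2=\frac{1+2(k+1)+3(k^2-1)}{k^4}=\frac{3k+2}{k^3}.$$
Lemma C.1 gives (5).

## F. Product states

By Frobenius reciprocity, an irreducible representation of $S_{k+1}$ has an $S_k$-fixed vector only if it is the trivial or the standard representation. In the standard representation $\mathbf1^\perp$, the stabilizer of $i$ fixes exactly the line through $v_i$.

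A nontrivial irreducible representation of $(S_{k+1})^n$ on which $T_k\ne0$ therefore has $\ell\ge1$ standard factors, and its other factors are trivial. The fixed unit vectors $v_i^{\otimes\ell}$ have pairwise overlap $(-1/k)^\ell\le k^{-2}$. Lemma C.1 gives (5).

This establishes (5) for all six families and completes the proofs of Theorems 1 and 3. ∎
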